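# A Short Convergence Proof for a Nonmonotone Line Search with Noisy Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Krejić, Lužanin, Nikolovski and Stojkovska for nonmonotone line search with a continuously differentiable objective and noisy function values. For safeguarded backtracking, the proof consists of one passage to the limit in the line search inequality, at a stepsize bounded away from zero. It needs neither the mean value theorem nor a comparison of the noise with the stepsize. The errors at the evaluated points only have to tend to zero along the subsequence in question. For an objective bounded from below and bounded noise, the two supporting theorems follow from a single telescoping sum.

**Key words.** nonmonotone line search, backtracking, noisy function, global convergence

**AMS subject classification.** 90C56, 65K05

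## 1 Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a continuous gradient $g$ and can be observed only through the perturbed values

$$F(x)=f(x)+\delta(x). \tag{2}$$

Krejić et al. [8] treat (1) by a derivative-free nonmonotone line search. Their method combines the summable tolerances of Li and Fukushima [9] with either the maximum rule of Grippo et al. [7] or the averaging rule of Zhang and Hager [12]. Its noise-free predecessors are due to Diniz-Ehrhardt et al. [5] and Cheng and Li [4], and its treatment of noise follows Lucidi and Sciandrone [10]. The main result, [8, Theorem 3.3], concerns a subsequence on which the forcing term tends to zero and the noise is of smaller order than the stepsize. It states that no limit point of the iterates and search directions on this subsequence gives a negative directional derivative.

The proof in [8] follows the usual analysis of the Armijo rule, see Bertsekas [3, Proposition 1.2.1]. It takes the last rejected stepsize, divides the failed inequality by it, applies the mean value theorem and estimates a difference of gradients. That stepsize tends to zero, so the noise must tend to zero faster. Another approach bounds the stepsize from below by means of a Lipschitz constant of the gradient. Berahas et al. [1] use it for noisy line searches, see also [2], and Ding et al. [6] use it for nonmonotone direct search. It gives rates, but no Lipschitz constant is assumed here.

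Our proof uses a different rejected stepsize. Backtracking cannot reach a very small step without first visiting a fixed interval $[\tau t,t]$. We take the step rejected there and pass to the limit in the failed inequality as it stands. Nothing is divided by the stepsize, and the noise disappears as soon as it tends to zero. Fixing the step at the limit point and then using continuity is a classical idea, found in Polak's treatment of the Armijo rule [11]. The contribution of this note is to apply it to (2), where it shortens the proof and weakens the noise hypothesis. No result from the literature is used in the proofs.

Two details of the preprint version of [8] need attention. Its model algorithm does not mention backtracking, although both its proof and its implementation use it, and the theorem is false for arbitrary acceptable steps. Its angle condition also lacks a minus sign. Section 2 states the algorithm with the backtracking written out. Section 3 proves all four theorems of [8], under their original numbers. Section 4 gives the examples behind the two corrections.

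## 2 Model algorithm

At iteration $k$, a stepsize $\alpha>0$ is accepted if

$$F(x_k+\alpha d_k)\le \overline F_k+\eta_k-\alpha^2\beta_k, \tag{3}$$

and rejected otherwise. The reference value starts at $\overline F_0=F(x_0)$. It is given either by

$$\overline F_k=\max\{F(x_j):\ \max\{k-M+1,0\}\le j\le k\} \tag{4}$$

with a fixed integer $M\ge1$, or by

$$Q_{k+1}=r_kQ_k+1,\qquad \overline F_{k+1}=\frac{r_kQ_k(\overline F_k+\eta_k)+F(x_{k+1})}{Q_{k+1}} \tag{5}$$

with $Q_0=1$ and $0\le r_k\le r_{\max}\le1$.

The tolerances $\eta_k$ are positive and have a finite sum $\eta$. The forcing parameters satisfy $0<\beta_k\le b$ for some constant $b$, and for every infinite $K\subset\mathbb N$,

$$\lim_{k\in K}\beta_k=0\ \Longrightarrow\ \lim_{k\in K}g(x_k)=0. \tag{6}$$

**Model algorithm.** Fix $x_0\in\mathbb R^n$, $D>0$ and $\tau\in(0,1)$. For $k=0,1,\dots$ do the following.

**Step 1.** Select a direction with $\|d_k\|\le D$.

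**Step 2.** Form $\overline F_k$ by the chosen rule, (4) or (5).

**Step 3.** Try $\alpha=1$. While $\alpha$ is rejected, replace it by a number in $[\tau\alpha,\alpha)$. Call the accepted value $\alpha_k$.

**Step 4.** Move to $x_{k+1}=x_k+\alpha_kd_k$.

Step 3 covers reduction by a constant factor as well as the safeguarded interpolation implemented in [8]. A looser reading of Step 3 is treated in the remark after Theorem 3.3. As in [8], the theorems concern an infinite sequence of iterates, so every line search is understood to terminate.

We need two properties of the algorithm. First, for every $t\in(0,1)$,

$$\alpha_k<\tau t\ \Longrightarrow\ \text{iteration } k \text{ tries and rejects a stepsize in } [\tau t,t]. \tag{7}$$

Indeed, the first trial value not exceeding $t$ follows one that exceeds $t$. It is therefore at least $\tau t$, and so it is not $\alpha_k$.

Second, under both rules,

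$$F(x_k)\le\overline F_k\qquad\text{and}\qquad \overline F_{k+1}\le\overline F_k+\eta_k. \tag{8}$$

To see this, note that $F(x_{k+1})\le\overline F_k+\eta_k$ by (3). Under (5), $\overline F_{k+1}$ is a convex combination of these two numbers. Under (4), it lies between $F(x_{k+1})$ and $\max\{\overline F_k,F(x_{k+1})\}$.

## 3 Convergence analysis

Throughout this section $\{x_k\}$ is generated by Model algorithm. The assumptions are those of [8].

**A1** $f\in C^1(\mathbb R^n)$, and $f\ge m$ for some constant $m$.

**A2** There is a constant $\Delta$ with $|\delta(x_k)|\le\Delta$ for all $k$.

The first two theorems supply a subsequence on which $\alpha_k^2\beta_k\to0$. Put $p_k=\overline F_k+\eta_k-\overline F_{k+1}$. By (8) and A1–A2, we have $p_k\ge0$ and

$$\sum_{k=0}^{N}p_k=F(x_0)+\sum_{k=0}^{N}\eta_k-\overline F_{N+1}\le F(x_0)+\eta-m+\Delta. \tag{9}$$

Hence $\sum p_k<\infty$, and the equality in (9) shows that $\overline F_k$ has a finite limit. For the maximum rule it remains to read (3) at a maximizing index, as in [7]. This replaces the induction over blocks of iterations in [8].

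**Theorem 3.1.** *Let A1–A2 hold and let rule (4) be used. If $\nu(l)\in\{(l-1)M,\dots,lM\}$ satisfies $F(x_{\nu(l)})=\overline F_{lM}$, then*

$$\lim_{l\to\infty}\alpha_{\nu(l)-1}^2\beta_{\nu(l)-1}=0.$$

*Proof.* For $l\ge2$ and $k=\nu(l)-1$, inequality (3) gives $0<\alpha_k^2\beta_k\le\overline F_k-\overline F_{lM}+\eta_k$. The right-hand side tends to zero as $l\to\infty$. ∎

For the averaging rule we use the bounds on $Q_k$ from [4, 12].

**Theorem 3.2.** *Let A1–A2 hold and let rule (5) be used. Then $\liminf_{k\to\infty}\alpha_k^2\beta_k=0$. If $r_{\max}<1$, then $\lim_{k\to\infty}\alpha_k^2\beta_k=0$.*

*Proof.* By (3) and (5),

$$\alpha_k^2\beta_k\le\overline F_k+\eta_k-F(x_{k+1})=Q_{k+1}p_k.$$

The recursion gives $Q_{k+1}\le k+2$, and $\liminf (k+2)p_k=0$ because $\sum p_k<\infty$. If $r_{\max}<1$, the recursion gives $Q_{k+1}\le1/(1-r_{\max})$, so $Q_{k+1}p_k\to0$. ∎

We turn to the main theorem. The noise hypothesis in [8] is

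$$\lim_{k\in K}\frac{\delta_k}{\alpha_k}=0,\qquad\text{where}\quad \delta_k=\sup_{\|x-x_k\|\le D}|\delta(x)|. \tag{10}$$

Let $\varepsilon_k$ be the largest value of $|\delta|$ at $x_k$ and at the finitely many points tried in iteration $k$. All trial stepsizes are at most one, so $\varepsilon_k\le\delta_k\le\delta_k/\alpha_k$. Thus (10) implies $\lim_{k\in K}\varepsilon_k=0$, which is all that we require.

**Theorem 3.3.** *Let $f\in C^1(\mathbb R^n)$, and let $K\subset\mathbb N$ be an infinite set with*

$$\lim_{k\in K}\alpha_k^2\beta_k=0\qquad\text{and}\qquad\lim_{k\in K}\varepsilon_k=0. \tag{11}$$

*Then every limit point $(x^*,d)$ of $\{(x_k,d_k)\}_{k\in K}$ satisfies $\langle g(x^*),d\rangle\ge0$.*

*Proof.* Shrink $K$ so that $(x_k,d_k)\to(x^*,d)$ along it, and suppose that $\langle g(x^*),d\rangle<0$. By the definition of the derivative, there is $t\in(0,1)$ with

$$f(x^*+sd)+bs^2<f(x^*)\qquad\text{for all } s\in(0,t]. \tag{12}$$

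Since $g(x_k)\to g(x^*)\ne0$ along $K$, condition (6) keeps $\beta_k$ away from zero on $K$. Hence $\alpha_k\to0$ along $K$. By (7), every sufficiently late iteration $k\in K$ rejects some $s_k\in[\tau t,t]$. As $\overline F_k\ge F(x_k)$, the failure of (3) gives

$$f(x_k+s_kd_k)+bs_k^2>f(x_k)-2\varepsilon_k.$$

Along a subsequence, $s_k\to s\in[\tau t,t]$. In the limit, $f(x^*+sd)+bs^2\ge f(x^*)$, contrary to (12). ∎

**Remark.** The proof in [8] uses Step 3 only through the following property: if $\alpha_k\to0$ along a subsequence, then there are stepsizes $\alpha_k'\to0$ along it that violate (3). Under (10), the theorem also holds for any choice of accepted steps with this property, because (10) removes the noise near $x^*$ altogether.

Indeed, suppose that $\langle g(x^*),d\rangle<0$ and shrink $K$ as above. Again $\alpha_k\to0$, and hence $\delta_k\to0$. A point $y$ with $\|y-x^*\|<D$ satisfies $|\delta(y)|\le\delta_k$ for all large $k\in K$, so $F=f$ on this open ball. For large $k\in K$, the function $s\mapsto F(x_k+sd_k)+bs^2$ therefore has derivative $\langle g(x_k+sd_k),d_k\rangle+2bs$ on $[0,\alpha_k']$. This is negative by continuity of $g$. The function decreases, so $\alpha_k'$ satisfies (3), a contradiction.

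Stationarity follows when infinitely many directions satisfy an angle condition.

**Theorem 3.4.** *Let A1–A2 hold, let $K$ be an infinite set satisfying (11), and let $\Omega=\{x: f(x)\le f(x_0)+\eta+2\Delta\}$ be bounded. Suppose that there are $\rho\in(0,1)$, $d_{\min}>0$ and an infinite set $K_1\subset K$ such that*

$$\|d_k\|\ge d_{\min}\quad\text{and}\quad\langle g(x_k),d_k\rangle\le-\rho\|g(x_k)\|\,\|d_k\|\qquad\text{for all }k\in K_1. \tag{13}$$

*Then $\lim_{k\in K_1}g(x_k)=0$. In particular, $\|g(x_k)\|$ takes arbitrarily small values.*

*Proof.* By (8), $F(x_k)\le F(x_0)+\eta$, so $x_k\in\Omega$ by A2. Thus $\{(x_k,d_k)\}_{k\in K_1}$ is bounded. At each of its limit points, Theorem 3.3 and (13) give

$$0\le\langle g(x^*),d\rangle\le-\rho\, d_{\min}\|g(x^*)\|.$$

So $g(x^*)=0$ at every limit point, and the claim follows from the continuity of $g$. ∎

## 4 Examples

In all three examples, rule (4) is used with $M=1$, and $D=1$, $\beta_k=1$, $\eta_k=2^{-k}$, $K=\mathbb N$.

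**Arbitrary acceptable steps do not suffice.** Let $f(x)=x^2$ on $\mathbb R$, with $\delta\equiv0$, $x_0=1$ and $d_k=-1$. Every $\alpha\in(0,x_k]$ satisfies (3). If any accepted step were allowed, we could take $\alpha_k=2^{-k-2}$, which gives $x_k=\frac12+2^{-k-1}$. Conditions A1–A2, (10) and (11) hold, but $x^*=\frac12$ and $\langle g(x^*),d\rangle=-1$. Theorem 3.3 therefore needs some restriction on the choice of $\alpha_k$.

**Bounded noise does not suffice.** Keep the same $f$, $x_0$ and $d_k$, and backtrack by halving. Let $\delta(x)=2$ for $x\le\frac12$ and $\delta(x)=0$ otherwise. The right-hand side of (3) is less than $2$, so every trial point $x\le\frac12$ is rejected. The algorithm produces exactly the iterates of the first example. Hence the condition $\varepsilon_k\to0$ cannot be omitted.

**The minus sign in (13) is needed.** Let $f(x)=\|x\|^2$ on $\mathbb R^2$, with $\delta\equiv0$ and $x_0\ne0$. Take $d_k$ to be a unit vector orthogonal to $x_k$, and backtrack by halving. Then (3) reads $2\alpha^2\le\eta_k$, so every line search terminates and (10) and (11) hold. The inequality $\langle g(x_k),d_k\rangle\le\rho\|g(x_k)\|\|d_k\|$ printed in [8, (17)] also holds. However, $\|x_k\|$ increases, so $\|g(x_k)\|\ge2\|x_0\|$ for all $k$.
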